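# MARK: Sharp Finite-Time Rates for Kesten's Conflict-Counting Step Sizes, and a Margin That Makes Them Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Kesten's rule (1958) lowers the step size of stochastic gradient descent only when two consecutive gradients conflict, that is, have a negative inner product. It aims at two properties. **Forgetting** means that the initial error vanishes exponentially fast. **Accuracy** means that the remaining squared error decays like $1/T$. The existing theory of the rule is asymptotic. We determine its worst-case finite-time rate for the last iterate on smooth, strongly convex objectives, with dimension-free constants. Forgetting holds, but accuracy can fail. For persistent noise with $q>2$ moments the exact rate is $T^{-(q-1)/(2q-1)}$, which is $T^{-1/2}$ for bounded noise. Bounded i.i.d. noise already forces the latter rate up to a factor $\sqrt{\log T}$. Symmetric noise restores $1/T$, at the unavoidable price of the condition number. For strongly monotone fields that are not gradients, the rule may not converge. We then analyze the *Margin-Adjusted Rule of Kesten* (MARK), which changes one threshold. It achieves exponential forgetting and the optimal $1/T$ rate in all these settings, without knowing the noise level, the initial distance or the horizon.

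## 1 Introduction

A constant step size moves stochastic gradient descent (SGD) toward the solution at a linear rate and then leaves it at a noise floor. The decreasing steps of Robbins and Monro (1951) remove the floor, but forget the starting point only polynomially fast. Kesten (1958) proposed to let the trajectory decide when the step should shrink. Agreement between consecutive gradients suggests progress, so the step is kept. A conflict suggests oscillation, so the schedule advances by one position. This is one of the oldest adaptive step-size rules.

Kesten proved almost sure convergence in one dimension. Delyon and Juditsky (1993) proved convergence and asymptotic normality in higher dimensions, under non-degeneracy conditions on the noise. Such limit theorems do not quantify the initial speed-up, and they do not say when the $1/T$ regime begins. To our knowledge, it has remained open whether the rule has a finite-time guarantee that is uniform in the dimension and the noise law, and what that guarantee is.

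We answer both questions. The table gives the worst-case leading term of $\mathbb E\|x_T-x^*\|^2$ in units of $\sigma^2/\mu^2$. Here $\sigma$ is the noise level, $\mu$ the strong convexity or monotonicity constant, and $\kappa$ the condition number.

| Rule | Mean field | Noise | Rate |
|---|---|---|---|
| Kesten | gradient | $q>2$ moments | $\Theta(T^{-(q-1)/(2q-1)})$ for fixed $\kappa$ |
| Kesten | gradient | bounded | $\Theta(T^{-1/2})$ |
| Kesten | gradient | bounded, symmetric | $\Theta(\kappa/T)$ |
| Kesten | strongly monotone | bounded, symmetric | may not converge |
| MARK | strongly monotone | $q>2$ moments | $\Theta(1/T)$ |

**Contribution Summary.**

- We prove finite-time bounds for Kesten's rule, including exponential forgetting (Thm. 1). They rest on an inequality showing that negative correlation between consecutive gradients is the only obstacle to linear convergence of SGD (Prop. 1).
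- We prove matching lower bounds for a class of schedules that includes all the usual polynomial ones (Thm. 2).
- We show that a margin in the conflict test gives the optimal rate, with no symmetry or gradient structure (Thm. 3).

## 2 Preliminaries

**Stochastic Approximation.** We seek the zero $x^*$ of a field $A:\mathbb R^d\to\mathbb R^d$ satisfying

$$\langle A(x)-A(x'),x-x'\rangle\ge\max\Big\{\mu\|x-x'\|^2,\ \tfrac1L\|A(x)-A(x')\|^2\Big\}\quad\text{for all }x,x'. \tag{1}$$

Such a field is $L$-Lipschitz. We call it a *gradient field* if $A=\nabla f$. In that case (1) says that $f$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$. The iteration is

$$x_{t+1}=x_t-\gamma_ty_t,\qquad y_t=g_t+\xi_t,\qquad g_t=A(x_t).$$

We write $r_t=\|x_t-x^*\|$ and $R=r_0$. The symbol $\mathbb E_t$ denotes expectation given $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

**Noise.** For constants $q\in(2,\infty]$, $\vartheta\in(0,1]$ and $0\le v\le\sigma^2$, we assume

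$$\mathbb E_t\xi_t=0,\qquad(\mathbb E_t\|\xi_t\|^q)^{1/q}\le\sigma,\qquad\vartheta\sigma^2\le v_t:=\mathbb E_t\|\xi_t\|^2\le v. \tag{2}$$

For $q=\infty$ the middle condition means $\|\xi_t\|\le\sigma$. Every centered i.i.d. sequence with a finite moment of order above two satisfies (2). The algorithms know none of these constants. The noise is *symmetric* if $\xi_t$ and $-\xi_t$ have the same law given $\mathcal F_t$. We use the exponents

$$\alpha=\frac q{q-1},\qquad\nu=\frac q{q-2},\qquad p=\frac1{1+\alpha}=\frac{q-1}{2q-1},$$

which equal $1$, $1$ and $1/2$ when $q=\infty$.

**Kesten's Rule.** Let $c_t=\langle y_{t+1},y_t\rangle$. Given a positive *gain* sequence $a(\cdot)$, the rule sets

$$I_t=\mathbf 1\{c_t<0\},\qquad N_t=\sum_{k=0}^{t-2}I_k,\qquad\gamma_t=a(N_t).$$

Thus $\gamma_t$ is $\mathcal F_t$-measurable. Thms. 1–3 also hold if ties count as conflicts. Our upper bounds use the *standard gain*

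$$a(N)=\frac{4}{\mu(16\kappa+N)}.$$

Our lower bounds hold for every *admissible* gain, meaning that $a(0)\le1/(4L)$ and $0\le1/a(N+1)-1/a(N)\le\mu$. This includes the standard gain, and all gains $b\mu^{-1}(N+b')^{-s}$ with $b,b'\ge1$, $0\le s\le1$ and $a(0)\le1/(4L)$.

## 3 Motivation: What a Conflict Reveals

When $\kappa>1$, no single predetermined step sequence gives both forgetting and accuracy. Under noise $\pm\sigma$ we have $\mathbb Er_{t+1}^2\ge\gamma_t^2\sigma^2$, so convergence forces $\gamma_t\to0$. Now choose $h\in[\mu,L]$ with $h\gamma_t\ne1$ for all $t$. On the noiseless field $A(x)=hx$ with $x_0\neq0$, the same steps give $r_T^{1/T}\to1$. Feedback from the trajectory is therefore needed, and we ask:

> *Do the signs of consecutive inner products carry enough information?*

The following inequality connects these inner products to the error.

**Proposition 1 (Contraction up to Conflict).** *Let $A=\nabla f$ and $W_t=f(x_t)-f(x^*)+\frac\mu4r_t^2$. For any $\mathcal F_t$-measurable step $\gamma_t>0$,*

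$$\mathbb E_tW_{t+1}\le\Big(1-\frac{\mu\gamma_t}2\Big)W_t-\gamma_t\Big(\mathbb E_tc_t+\frac{\|g_t\|^2}{8\kappa}\Big)-\frac{\mu\gamma_t^2}4v_t .$$

The proof is in Appx. D.1. The variance enters with a *negative* sign. Since $W_t\ge0$, persistent noise must be offset by a negative mean of $c_t$, of order $\mu\gamma_tv_t$. The next two paragraphs describe the consequences informally, for bounded noise.

**Impact of Skewness.** One conflict can contribute about $-\sigma^2$ to $c_t$. A conflict frequency of order $\mu\gamma_t\approx1/N_t$ can therefore supply the whole negative mean. The counter then grows like $\sqrt t$, and the step decreases too slowly.

**Impact of Symmetry.** Pairing $\xi_t$ with $-\xi_t$ cancels the terms that are linear in the noise. A conflict then accounts for only about $L\gamma_t\sigma^2$ of the negative mean. Conflicts must have frequency at least of order $1/\kappa$, so the counter grows linearly.

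## 4 Method: Margin-Adjusted Rule of Kesten

### 4.1 A Margin for Detecting Noise

The original test must detect a negative mean that vanishes with the step size. Moving the threshold makes the quantity to be detected proportional to the variance itself.

**Definition 1.** *MARK is Kesten's rule with $I_t=\mathbf 1\{c_t<\frac12\|y_t\|^2\}$.*

Like the original rule, MARK stores one extra vector and one integer, and it makes no extra oracle calls. The same inequality triggers step reductions in a different method of Rodomanov et al. (2024); see Appx. B.

### 4.2 Theoretical Analysis

Below, $C$ depends only on $q$, and $c>0$ is absolute. The upper bounds share the transient term

$$\mathcal B_T=R^2e^{-T/(8\kappa)}+\frac{\kappa^2\sigma^2}{\mu^2\,T^{2-2/q}} .$$

This term is $o(1/T)$, and the initial distance appears only in its exponential part.

**Theorem 1 (Finite-Time Guarantee for Kesten's Rule).** *Assume (1) and (2), and let $A$ be a gradient field. With the standard gain, for every $T\ge1$,*

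$$\mathbb Er_T^2\le C\,\mathcal B_T+\frac{Cv}{\mu^2}\left[\frac{(\kappa/\vartheta)^\nu}T+\frac{(\kappa^{1/q}/\vartheta)^{1-p}}{T^p}\right].$$

*If the noise is symmetric, the last term can be omitted.*

**Remark 1.** For i.i.d. noise bounded by $\sigma$, take $\vartheta=v/\sigma^2$. The bound is then at most $C\mathcal B_T+C\sigma^2\mu^{-2}(\kappa/T+1/\sqrt T)$, with no non-degeneracy condition on the law. The proof is in Appx. D.2–D.3.

**Theorem 2 (Matching Lower Bounds).** *Fix $\mu$, $L$, $\sigma>0$ and any admissible gain. Kesten's rule has the following hard instances.*

**(a)** *For every $q\in(2,\infty]$ there is noise in $\mathbb R^3$, satisfying (2) with $\vartheta=1/9$, such that $A(x)=\mu x$ gives $\mathbb Er_T^2\ge c\sigma^2\mu^{-2}T^{-p}$ for all large $T$.*

**(b)** *For every large $T$ there is centered i.i.d. noise bounded by $\sigma$, in dimension at most $\sqrt T$, such that $A(x)=\mu x$ gives $\mathbb Er_T^2\ge c\sigma^2\mu^{-2}(T\ln T)^{-1/2}$.*

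**(c)** *If $\kappa\ge2$, there are a quadratic on $\mathbb R^6$ and symmetric noise bounded by $\sigma$, with $\vartheta=1/2$, such that $\mathbb Er_T^2\ge c\kappa\sigma^2/(\mu^2T)$ for all large $T$.*

**(d)** *If $\kappa\ge5$, there are a linear field on $\mathbb R^4$ satisfying (1), a starting point, and symmetric noise of norm $\sigma$, such that no conflict ever occurs and $r_t^2\ge a(0)\sigma^2/(2\mu)$ for all $t$.*

**Remark 2.** Part (b) shows that an asymptotic $1/T$ law cannot be uniform over bounded i.i.d. noise, even for an isotropic quadratic. In (a) and (b), the rule is polynomially slower than SGD with the predetermined steps $1/(\mu(t+1))$. The proof is in Appx. D.4.

**Theorem 3 (Optimality of MARK).** *Assume (1) and (2). With the standard gain, MARK satisfies, for every $T\ge1$,*

$$\mathbb Er_T^2\le C\,\mathcal B_T+\frac{Cv}{\vartheta^\nu\mu^2T}.$$

**Remark 3.** For Gaussian noise with any covariance $\Sigma$, taking $q=4$ allows $\vartheta\ge1/\sqrt3$. The leading term is then $C\operatorname{tr}\Sigma/(\mu^2T)$. This is minimax optimal up to a constant, because for $A(x)=\mu(x-x^*)$ the problem is Gaussian mean estimation.

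A variance bound alone would not suffice for either rule. Start at $x^*$, and let the noise be $\pm\sigma/\sqrt\varepsilon$ with probability $\varepsilon$ and zero otherwise. The event that the first nonzero noise occurs at the last step gives $\mathbb Er_T^2\ge(1-\varepsilon)^{T-1}a(0)^2\sigma^2$, which does not decay uniformly in $\varepsilon$.

## 5 Conclusion

On smooth, strongly convex objectives, Kesten's rule does forget its starting point exponentially fast. Its later accuracy depends on how often conflicts are forced to occur. We determined the resulting worst-case exponent for every moment order above two, and the exact dependence on the condition number for bounded symmetric noise. A fixed margin removes both losses and extends the guarantee to strongly monotone fields.

# Appendix

## A Notations

| Notation | Description |
|---|---|
| $c_t$, $I_t$ | inner product $\langle y_{t+1},y_t\rangle$ and conflict indicator |
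| $\pi_t=\mathbb E_tI_t$ | conditional conflict probability |
| $n_t=16\kappa+N_t$ | shifted counter, used in the upper bounds |
| $u_t=1/(\mu\gamma_t)$ | inverse step, used in the lower bounds |
| $\epsilon_t$ | independent uniform signs |

## B Detailed Related Work

**Sign-Based Rules.** The closest works are Kesten (1958) and Delyon and Juditsky (1993). Plakhov and Cruz (2004) study a one-dimensional variant whose step can also increase. These analyses are asymptotic.

**Convergence Diagnostics.** Pflug (1983) proposed testing a running sum of the $c_t$, based on their negative mean at stationarity. Chee and Toulis (2018) developed this diagnostic for SGD. Prop. 1 is a one-step form of that observation, valid for all step sizes and all smooth, strongly convex objectives. Pesme et al. (2020) showed that an ideal diagnostic would give fast rates, and that Pflug's test fails to provide one even on quadratics. The failure they describe is premature step reduction. The failure in Thm. 2 is the opposite one.

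**Noise-Adaptive Schedules.** Stich (2019), Aybat et al. (2019) and Vaswani et al. (2022) obtain exponential forgetting with a $1/T$ noise term, in the last case up to logarithms, by using the horizon. Doubling can remove the horizon if one reports an earlier iterate. Our bounds concern the current iterate of a single run with nonincreasing steps. AdaGrad-type steps also adapt to the noise (Li and Orabona, 2019), but in their usual form they decay like $t^{-1/2}$ under persistent noise.

In the unconstrained setting, the universal method of Rodomanov et al. (2024) reduces its step exactly when $c_t<\frac12\|y_t\|^2$. It uses the size of the violation and a diameter bound, and targets the $T^{-1/2}$ rate for convex problems. MARK uses only the count.

## C Pseudocode

Use $\rho=0$ for Kesten's rule and $\rho=1/2$ for MARK. Set $N=0$, and for $t=0,1,\dots$:

1. Observe $y_t$ at $x_t$.
2. Set $x_{t+1}=x_t-a(N)y_t$.
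3. If $t\ge1$ and $\langle y_t,y_{t-1}\rangle<\rho\|y_{t-1}\|^2$, increase $N$ by one.

## D Theoretical Analyses and Proofs

### D.1 Proof of Proposition 1

Strong convexity, applied at the *new* iterate, gives

$$f(x_{t+1})\le f(x_t)-\gamma_t\langle g_{t+1},y_t\rangle-\tfrac\mu2\gamma_t^2\|y_t\|^2 .$$

Add $\mu/4$ times the identity $r_{t+1}^2=r_t^2-2\gamma_t\langle y_t,x_t-x^*\rangle+\gamma_t^2\|y_t\|^2$. Since $\mathbb E_t\langle g_{t+1},y_t\rangle=\mathbb E_tc_t$ and $\mathbb E_t\|y_t\|^2\ge v_t$,

$$\mathbb E_tW_{t+1}\le W_t-\tfrac{\mu\gamma_t}2\langle g_t,x_t-x^*\rangle-\gamma_t\mathbb E_tc_t-\tfrac{\mu\gamma_t^2}4v_t .$$

The quantity $\langle g_t,x_t-x^*\rangle-(f(x_t)-f(x^*))$ is at least $\mu r_t^2/2$ by strong convexity. It is also at least $\|g_t\|^2/(2L)$ by smoothness and convexity. Averaging the two bounds gives $\langle g_t,x_t-x^*\rangle\ge W_t+\|g_t\|^2/(4L)$. ∎

### D.2 Lemmas for the Upper Bounds

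Consider either rule with the standard gain. Then $\mu\gamma_t=4/n_t$, $L\gamma_t\le1/4$, and

$$n_t\le n_{t+1}\le n_t+1,\qquad n_{t+2}=n_{t+1}+I_t. \tag{3}$$

By (1), $2\langle g_t,x_t-x^*\rangle\ge\mu r_t^2+\|g_t\|^2/L$. Hence

$$\|x_t-\gamma_tg_t-x^*\|^2\le(1-\mu\gamma_t)r_t^2-\frac{3\gamma_t}{4L}\|g_t\|^2 .$$

This yields

$$\mathbb E_tr_{t+1}^2\le\Big(1-\frac4{n_t}\Big)r_t^2-\frac{3\gamma_t}{4L}\|g_t\|^2+\gamma_t^2v_t \tag{4}$$

and

$$r_{t+1}\le\Big(1-\frac{\mu\gamma_t}2\Big)r_t+\gamma_t\|\xi_t\|\le\max\Big\{r_t,\frac{2\|\xi_t\|}\mu\Big\}. \tag{5}$$

Put $D_t=\|\xi_{t+1}-\xi_t\|$. Since $\|y_{t+1}-y_t\|\le\frac14\|y_t\|+D_t$,

$$c_t-\tfrac12\|y_t\|^2\ge\tfrac14\|y_t\|^2-D_t\|y_t\|\ge-D_t^2. \tag{6}$$

**Lemma 1 (First Conflict).** *Let $\tau'=\min\{t:N_t\ge1\}$ and $\tau=\min\{\tau',\lfloor T/2\rfloor\}$. Then $\tau$ is a stopping time, $n_\tau\le17\kappa$, and*

$$\mathbb Er_\tau^2\le2R^2e^{-T/(8\kappa)}+82\,T^{2/q}\sigma^2/\mu^2 .$$

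*Proof.* The first two claims hold because $N_t$ is $\mathcal F_t$-measurable and $N_\tau\le1$. Let $M=\max_{t<T}\|\xi_t\|$, so that $\mathbb EM^2\le T^{2/q}\sigma^2$.

Suppose $\tau'\le\lfloor T/2\rfloor$, and put $k=\tau'-2$. Then $I_k=1$, so (6) gives $\|y_k\|\le4D_k\le8M$. Thus $r_k\le\|g_k\|/\mu\le9M/\mu$, and (5) gives $r_\tau\le9M/\mu$.

Before $\tau'$ the step equals $1/(4L)$. By (4), the numbers $b_t=\mathbb E[r_t^2\mathbf 1\{\tau'>t\}]$ satisfy

$$b_{t+1}\le\Big(1-\frac1{4\kappa}\Big)b_t+\frac{\sigma^2}{16L^2}.$$

Hence $b_t\le R^2e^{-t/(4\kappa)}+\sigma^2/(4\mu L)$. Take $t=\lfloor T/2\rfloor$ and add the two cases. ∎

The remaining lemmas use only (3) and $n_0\ge16\kappa$ about the counter. They therefore also hold conditionally on $\mathcal F_\tau$, with time shifted by $\tau$. Write $\chi=n_0/(n_0+T)$.

**Lemma 2 (The Error Follows the Counter).** $\ \mathbb Er_T^2\le\chi^2r_0^2+80\,v\mu^{-2}\,\mathbb E[1/n_T]$.

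*Proof.* The steps are correlated with the error, so we use the adapted weights

$$\omega_t=\Big(\frac{n_t}{n_t+T-t}\Big)^2 .$$

By (3), $\omega_{t+1}\le(1+1/n_t)^2\omega_t$. For $n\ge16$ we have $(1+1/n)^2(1-4/n)\le1$ and $16(1+1/n)^2\le20$. So (4) gives

$$\mathbb E_t[\omega_{t+1}r_{t+1}^2]\le\omega_tr_t^2+\frac{20v}{\mu^2(n_t+T-t)^2}.$$

On every path, $n_t+T-t\ge\max\{n_T,T-t\}\ge(n_T+T-t)/2$. Therefore $\sum_{t<T}(n_t+T-t)^{-2}\le4/n_T$. Sum over $t$, using $\omega_0=\chi^2$ and $\omega_T=1$. ∎

**Lemma 3 (Drift).** *Let $\sigma>0$. In each row of the table below,*

$$\mathbb E_tV_{t+1}\le\Big(1-\frac2{n_t}\Big)V_t+\frac{B(n_t)}{n_t^2}\big(\Phi_{n_t}(\pi_t)-\vartheta\big). \tag{7}$$

| Case | $V_t$ | $B(n)$ | $\Phi_n(\pi)$ |
|---|---|---|---|
| (i) Kesten, gradient field | $W_t$ | $4\sigma^2/\mu$ | $9\kappa^{1/q}n\,\pi^{1/\alpha}+8\kappa\,\pi^{1/\nu}$ |
| (ii) the same, with symmetric noise | $W_t$ | $4\sigma^2/\mu$ | $16\kappa\,\pi^{1/\nu}$ |
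| (iii) MARK | $r_t^2$ | $2\sigma^2n/(\mu L)$ | $12\,\pi^{1/\nu}$ |

*Proof.* We drop the index $t$ from $g$, $\gamma$, $n$ and $\pi$. In cases (i) and (ii), Prop. 1 reduces (7) to

$$-\mathbb E_tc_t-\frac{\|g\|^2}{8\kappa}\le\frac{\sigma^2}n\Phi_n(\pi). \tag{8}$$

*Case (i).* We have $\langle g_{t+1},y_t\rangle\ge\langle g,y_t\rangle-L\gamma\|y_t\|^2$ and $L\gamma\|y_t\|^2\le\frac12\|g\|^2+2L\gamma\|\xi_t\|^2$. Hence

$$-c_t\le-\tfrac12\|g\|^2+\|g\|\big(\|\xi_t\|+\|\xi_{t+1}\|\big)+\|\xi_t\|\,\|\xi_{t+1}\|+2L\gamma\|\xi_t\|^2 .$$

Conditioning twice gives $\mathbb E_t(\|\xi_t\|\|\xi_{t+1}\|)^q\le\sigma^{2q}$. Since $-c_t\le-c_tI_t$, Hölder's inequality yields

$$-\mathbb E_tc_t\le-\tfrac\pi2\|g\|^2+2\sigma\|g\|\pi^{1/\alpha}+\sigma^2\pi^{1/\alpha}+2L\gamma\sigma^2\pi^{1/\nu}.$$

Because $1/q+1/\alpha=1$, we have $\frac\pi2+\frac1{8\kappa}\ge\frac18\kappa^{-1/q}\pi^{1/\alpha}$. Maximizing over $\|g\|$ therefore gives

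$$2\sigma\|g\|\pi^{1/\alpha}-\Big(\frac\pi2+\frac1{8\kappa}\Big)\|g\|^2\le8\kappa^{1/q}\sigma^2\pi^{1/\alpha}.$$

Since $L\gamma=4\kappa/n$, inequality (8) follows.

*Case (ii).* Define

$$h(\xi)=\big\langle A(x_t-\gamma(g+\xi)),\,g+\xi\big\rangle,\qquad\bar h(\xi)=\tfrac12\big(h(\xi)+h(-\xi)\big).$$

By symmetry, $\mathbb E_tc_t=\mathbb E_t\bar h(\xi_t)$. Lipschitz continuity gives

$$\bar h(\xi)\ge(1-L\gamma)\|g\|^2-L\gamma\|\xi\|^2\ge-L\gamma\|\xi\|^2 .$$

If $h(\xi_t)<0$, then $c_t=h(\xi_t)+\langle\xi_{t+1},y_t\rangle$ is negative with probability at least $1/2$ given $\mathcal F_{t+1}$. Thus, given $\mathcal F_t$, the event $h(\xi_t)<0$ has probability at most $2\pi$, and the event $\bar h(\xi_t)<0$ has probability at most $4\pi$. Hölder's inequality gives $-\mathbb E_tc_t\le4L\gamma\sigma^2\pi^{1/\nu}$, which implies (8).

*Case (iii).* Monotonicity gives $\langle g_{t+1},y_t\rangle\le\langle g,y_t\rangle$, so $\mathbb E_tc_t\le\|g\|^2$. By (6) and Hölder's inequality,

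$$\tfrac12\big(\|g\|^2-v_t\big)\ge\mathbb E_t\big[c_t-\tfrac12\|y_t\|^2\big]\ge-\mathbb E_t[D_t^2I_t]\ge-4\sigma^2\pi^{1/\nu}.$$

Substitute this lower bound on $\|g\|^2$ into (4), and use $\gamma^2\le\gamma/(4L)$:

$$\mathbb E_tr_{t+1}^2\le\Big(1-\frac4n\Big)r_t^2+\frac\gamma L\Big(6\sigma^2\pi^{1/\nu}-\frac{v_t}2\Big).$$

This implies (7). ∎

Next define the following constants.

- In cases (i) and (ii), $\ell_0=(\vartheta/(32\kappa))^\nu$. In case (iii), $\ell_0=(\vartheta/24)^\nu$.
- In case (i), $\ell_1=(\vartheta/(36\kappa^{1/q}))^\alpha$. In the other two cases, $\ell_1=\infty$.

Put $\eta(s)=(\ell_0s)^{-1}+(\ell_1s)^{-p}$.

**Lemma 4 (Growth of the Counter).** *In all three cases,*

$$\mathbb E[1/n_T]\le2\chi^2\big(1+\mu^2r_0^2/\sigma^2\big)+16\,\eta(T).$$

*Proof.* Let $\lambda(n)=\min\{\ell_0,\ell_1n^{-\alpha}\}$. In every case $\Phi_n(\lambda(n))\le\vartheta/2$. The function $\Phi_n$ is increasing and concave, and it vanishes at zero. Therefore

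$$\Phi_n(\pi)\le\frac\vartheta2\Big(1+\frac\pi{\lambda(n)}\Big).$$

Define $U_t=2\lambda(n_t)V_t/(\vartheta B(n_t))$. The ratio $\lambda/B$ is nonincreasing, so (7) gives

$$\mathbb E_tU_{t+1}\le\Big(1-\frac2{n_t}\Big)U_t+\frac{\pi_t-\lambda(n_t)}{n_t^2}. \tag{9}$$

Moreover, $U_0\le\mu^2r_0^2/\sigma^2$. In cases (i) and (ii) this follows from $W_0\le\frac34Lr_0^2$ and $\lambda\le\vartheta/(32\kappa)$. In case (iii) it follows from $\lambda\le\vartheta/24$ and $n_0\ge16\kappa$.

By (3), $2/n_{t+1}-2/n_{t+2}\ge I_t/n_t^2$. The decrease of $2/n_{t+1}$ thus pays for the term $\pi_t/n_t^2$ in (9). Put $\psi_t=\mathbb E[U_t+2/n_{t+1}]$ and $s=n_0+t$. Using $n_t\le s$ and $n_t\le n_{t+1}$, we get

$$\psi_{t+1}\le\Big(1-\frac2s\Big)\psi_t+\mathbb E\Big[\frac4{sn_t}-\frac{\lambda(n_t)}{n_t^2}\Big].$$

The bracket is positive only if $\lambda(n_t)/n_t<4/s$, and this implies $1/n_t\le4\eta(s)$. So the bracket is at most $16\eta(s)/s$. This is a recursion of Chung's (1954) type. Multiplying by $s(s-1)$ gives

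$$s(s-1)\psi_{t+1}\le(s-1)(s-2)\psi_t+16\,s\,\eta(s).$$

The function $s\eta(s)$ is nondecreasing. With $S=n_0+T-1$, telescoping gives

$$S(S-1)\psi_T\le n_0^2\psi_0+16\,TS\,\eta(S).$$

Hence $\psi_T\le2\chi^2\psi_0+16\eta(T)$. Finally, $\psi_0\le U_0+1$ and $\mathbb E[1/n_T]\le\psi_T$. ∎

### D.3 Proof of Theorems 1 and 3

If $\sigma=0$, then $r_t$ is nonincreasing by (5), and Lemma 1 suffices.

Otherwise, apply Lemmas 2 and 4 from time $\tau$, with the horizon $T-\tau\ge T/2$. For the shifted run, $\chi\le\min\{1,34\kappa/T\}$. Since $v\le\sigma^2$ and $\eta(T/2)\le2\eta(T)$,

$$\mathbb E[r_T^2\mid\mathcal F_\tau]\le C\min\Big\{1,\frac{\kappa^2}{T^2}\Big\}\Big(r_\tau^2+\frac{\sigma^2}{\mu^2}\Big)+\frac{Cv}{\mu^2}\,\eta(T).$$

By Lemma 1, the first term has expectation at most $C\mathcal B_T$. Now insert $\ell_0$ and $\ell_1$, noting that $\alpha p=1-p$. Cases (i) and (ii) give Thm. 1, and case (iii) gives Thm. 3. ∎

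### D.4 Proof of Theorem 2

Rescaling leaves the conflicts unchanged. We may therefore take $\mu=1$ and $L=\kappa$, and let $\sigma$ be a convenient constant. Admissibility gives

$$u_0=u_1\ge4\kappa,\qquad u_{t+1}\le u_{t+2}\le u_{t+1}+I_t .$$

Parts (a)–(c) start at $x_0=x^*=0$ and use the following lemma.

**Lemma 5 (Large Steps Leave a Large Error).** *Suppose that $z_{t+1}=(1-\gamma_t)z_t-\gamma_t\zeta_t$, where $z_t$ is adapted, $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\ge w$. If $T\ge u_0+1$, then $\mathbb E\|z_T\|^2\ge w/(32\,\mathbb Eu_T)$.*

*Proof.* Put $\omega_t=(1-\gamma_t)^{2(T-t)}$. The steps are nonincreasing, so $\omega_{t+1}\ge(1-\gamma_t)^{2(T-t-1)}$. Hence

$$\mathbb E_t[\omega_{t+1}\|z_{t+1}\|^2]\ge\omega_t\|z_t\|^2+w\,\gamma_t^2(1-\gamma_t)^{2(T-t-1)}.$$

Let $u=u_{T-1}$, so that $u\le2(T-1)$. For each integer $0\le j\le u/2$, the index $t=T-1-j$ satisfies $j\le u-j\le u_t\le u$. For these indices, $\gamma_t^2(1-\gamma_t)^{2j}\ge1/(16u^2)$. There are at least $u/2$ of them. Summing gives $\mathbb E\|z_T\|^2\ge\frac w{32}\mathbb E[1/u_T]$, and Jensen's inequality completes the proof. ∎

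**Part (a).** Let $e_0$ be any unit vector, and let $e_t=y_{t-1}/\|y_{t-1}\|$ for $t\ge1$. Choose a unit vector $o_t$ orthogonal to $x_t$ and $e_t$. Set

$$b_t=\max\{0,\ \gamma_t/2-\langle x_t,e_t\rangle\},\qquad\xi_t=\epsilon_to_t+Z_te_t,$$

where $Z_t$ is drawn as follows.

- If step $t-1$ was a *jump*, then $Z_t=0$.
- Otherwise, $Z_t=-u_t^{\alpha-1}$ with probability $b_t/(b_t+u_t^{\alpha-1})$, and we call step $t$ a jump. With the remaining probability, $Z_t=b_t$.

The noise is centered. Also $\|y_t\|\ge1$, so $e_{t+1}$ is well defined.

We claim that $b_t\le3\gamma_t$ unless step $t-1$ was a jump. This holds at $t=0$. Suppose that step $t$ is not a jump, and put $h=x_t+Z_te_t$. Either $Z_t=0$, or else $Z_t=b_t\le1$ by induction and $\langle h,e_t\rangle=\gamma_t/2$. In both cases

$$\langle x_t,y_t\rangle\ge\|h\|^2-\gamma_t/2,\qquad\|y_t\|^2=1+\|h\|^2 .$$

Thus $\langle x_{t+1},y_t\rangle\ge-\frac32\gamma_t$. It follows that $b_{t+1}\le2\gamma_t\le3\gamma_{t+1}$, which proves the claim.

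Consequently, a jump at step $t$ has conditional probability at most $3u_t^{-\alpha}$. For finite $q$, the identity $(\alpha-1)q=\alpha$ gives $\mathbb E_t|Z_t|^q\le4$. For $q=\infty$ we have $|Z_t|\le1$. So (2) holds with $\sigma=3$ and $v_t\ge1$.

If neither step $t$ nor step $t+1$ is a jump, then $\langle y_{t+1},e_{t+1}\rangle\ge\gamma_{t+1}/2>0$, so $I_t=0$. Furthermore,

$$u_{t+2}^{1+\alpha}-u_{t+1}^{1+\alpha}\le3(u_t+2)^\alpha I_t\le7u_t^\alpha I_t .$$

Since $u_t\le u_{t+1}$, the right side has expectation at most $42$. Therefore $\mathbb Eu_T\le(u_0^{1+\alpha}+42T)^p$ by Jensen's inequality. Lemma 5 proves (a).

**Part (b).** Let $m=\lceil\sqrt{T/\ln T}\rceil$. We use Friedman's (2008) theorem: for fixed even $k\ge4$ and $\varepsilon>0$, a random $k$-regular graph on $m$ vertices has second adjacency eigenvalue at most $2\sqrt{k-1}+\varepsilon$ with probability tending to one. Since $2\sqrt{15}<8$, for large $m$ there is a simple $16$-regular graph whose adjacency matrix $P$ has second eigenvalue at most $8$. Define

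$$G=\tfrac12\Big(\mathrm{Id}+\tfrac1m\mathbf 1\mathbf 1^\top-\tfrac18P\Big).$$

Then $G\mathbf 1=0$, and the spectrum of $G$ lies in $[0,3/2]$. So $G$ is the Gram matrix of vectors $z_1,\dots,z_m\in\mathbb R^m$ with three properties:

- they sum to zero;
- their squared norms lie in $[1/2,1]$;
- $\langle z_i,z_j\rangle\ge1/(2m)$ unless $i$ and $j$ are adjacent.

Let the $\xi_t$ be i.i.d. and uniform on these vectors, so that $\sigma=1$.

For fixed $i$, the variables $X_s=\langle\xi_s,z_i\rangle$ are centered and bounded by one. Their variance is $(G^2)_{ii}/m\le3/(2m)$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp\big(\frac1{24}(X_s-\frac1{16m})\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-1/T$,

$$\sum_{k=s}^{t-1}\Big(X_k-\frac1{16m}\Big)\le96\ln T\qquad\text{for all }i\text{ and all }0\le s<t\le T. \tag{10}$$

We can write $x_t=-\sum_{s<t}\beta_s\xi_s$ with $\beta_s=\gamma_s\prod_{s<k<t}(1-\gamma_k)$. These weights sum to at most one. They are nondecreasing in $s$, because $\beta_s/\beta_{s+1}=(u_{s+1}-1)/u_s\le1$. On the event (10), summation by parts gives

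$$-\langle x_t,z_i\rangle\le\frac1{16m}+\frac{96\ln T}{u_{t-1}}\qquad\text{for all }i.$$

Suppose that $u_{t-1}\ge1536\,m\ln T$. Then the right side is at most $1/(8m)$, and $4\gamma_t\le1/(8m)$. Since $\|y_t\|\le2$,

$$c_t=\langle x_t+\xi_{t+1},x_t+\xi_t\rangle-\gamma_t\|y_t\|^2\ge\langle\xi_{t+1},\xi_t\rangle-\frac3{8m}.$$

From that time on, a conflict requires two consecutive samples to be adjacent. Each pair is adjacent with probability $16/m$. Outside the event (10) we use $u_T\le u_0+T$. Altogether,

$$\mathbb Eu_T\le u_0+1536\,m\ln T+16T/m+4=u_0+O(\sqrt{T\ln T}).$$

Lemma 5 proves (b).

**Part (c).** Write $x=(x',x'')\in\mathbb R^3\times\mathbb R^3$ and let $A(x)=(x',\kappa x'')$. Put $H_t=\|\kappa x_t''\|^2$ and $k_t=\mathbf 1\{H_t<2\gamma_t\}$. With $y_{-1}=0$, choose unit vectors $o_t'\perp x_t',y_{t-1}'$ and $o_t''\perp x_t'',y_{t-1}''$. Set

$$\xi_t=\epsilon_t\,(o_t',\,k_to_t'').$$

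This noise is symmetric, and $\|\xi_t\|^2\in\{1,2\}$. By orthogonality,

$$c_t=(1-\gamma_t)\|x_t'\|^2+(1-\kappa\gamma_t)H_t-\gamma_t-\kappa\gamma_tk_t,$$

$$H_{t+1}=(1-\kappa\gamma_t)^2H_t+\kappa^2\gamma_t^2k_t .$$

If $k_t=0$, then $c_t\ge\gamma_t/2>0$. Hence $I_t\le k_t$.

To bound $\sum_tk_t$, put

$$Q_t=\min\big\{H_tu_t^2/\kappa^2,\ 1+2u_t/\kappa^2\big\}.$$

When $k_t=1$ we have $Q_t<2u_t/\kappa^2$. Checking the two arguments of the minimum separately gives $Q_{t+1}\ge(1-2\kappa/u_t)Q_t+k_t$. Once $u_t\ge\kappa^2$, this implies $k_t\le Q_{t+1}-Q_t+6/\kappa$.

Sum from the first such time, and use $Q_T\le1+u_T/2$. This gives

$$u_T\le u_0+\kappa^2+3+u_T/2+6T/\kappa,$$

which also holds if no such time occurs before $T$. So $u_T\le13T/\kappa$ for large $T$. Lemma 5, applied to $x_t'$, proves (c).

**Part (d).** Let $J$ be an orthogonal, skew-symmetric $4\times4$ matrix, and let $A(x)=x+2Jx$. Then $\langle A(x),x\rangle=\|x\|^2$ and $\|A(x)\|^2=5\|x\|^2$, so (1) holds. Let $\xi_t=\epsilon_to_t$, where $o_t$ is a unit vector orthogonal to $x_t$, $Jx_t$ and $y_{t-1}$, with $y_{-1}=0$.

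While the step equals $\gamma=a(0)$, we have

$$r_{t+1}^2=(1-2\gamma+5\gamma^2)r_t^2+\gamma^2,\qquad c_t=5(1-\gamma)r_t^2-\gamma .$$

Start at the fixed point $r_0^2=\gamma/(2-5\gamma)$. By induction, $r_t=r_0$ and $c_t=3\gamma/(2-5\gamma)>0$ for every $t$. No conflict occurs, and $r_t^2\ge\gamma/2$. ∎

## E Limitations

The standard gain uses an upper bound on $L$ and a lower bound on $\mu$. Adaptation to these constants is not addressed. Assumption (2) excludes noise that vanishes only at the solution, as happens under interpolation.

The lower bounds cover admissible gains only, and parts (a), (c) and (d) of Thm. 2 use noise that depends on the history. For bounded i.i.d. noise, our upper and lower bounds differ by a factor $\sqrt{\log T}$. For i.i.d. noise with finite $q$, we have not shown that the exponent $p$ is tight. The dependence of the leading term on $\kappa$ for Kesten's rule is shown to be sharp only for bounded noise.
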